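# On the dimension needed by shifted inner product similarity for Poincaré distance and beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Shifted inner product similarity (SIPS) approximates the negative Poincaré distance arbitrarily well when its feature dimension $K$ is large. We ask how large $K$ must be for a given set of data. For every compact subset of hyperbolic space, we show that the best uniform error is determined by the packing numbers of the set, up to a constant factor in $K$ and powers of $\log K$. The constants depend on neither the set nor the dimension of the space. The upper bound holds for all conditionally positive definite kernels. The lower bound holds for all bilinear models, so indefinite inner products gain at most logarithmic factors over SIPS. It rests on an extension of Alon's theorem on perturbed identity matrices to every matrix that dominates the identity. The same characterization holds for tree metrics and for Euclidean distance.

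## 1 Introduction

Graph embedding represents the association between two nodes by a similarity of their feature vectors. The inner product is the usual choice, while Poincaré embedding (Nickel and Kiela, 2017) uses hyperbolic distance in order to fit hierarchical data.

Okuno and Shimodaira (2018) connected these two choices. They added bias terms to the inner product, called the result SIPS, and proved that it approximates every conditionally positive definite (CPD) similarity. The negative Poincaré distance is their leading example. They also proposed Minkowski IPS (MIPS), a larger model based on an indefinite inner product.

Their theorem lets the feature dimension grow without bound, whereas Poincaré embedding is valued for its low dimension. This raises a question. *Given a set of points in hyperbolic space, how many dimensions does SIPS need to reproduce their distances, and would MIPS need fewer?*

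We answer it for every set. Let $N(r)$ be the largest number of points of the set at mutual distances greater than $r$. Up to powers of $\log K$ and a constant factor in $K$, the best uniform error in dimension $K$ is

$$\Psi_K=\sup_{r:\,N(r)>K}\ r\,\min\Big\{1,\sqrt{\tfrac{\log N(r)}{K}}\Big\}$$

for both models. The paper makes three contributions.

1. For every CPD kernel, we bound the error of SIPS by an entropy integral, with no smoothness assumption.
2. We prove a rank lower bound that uses only a lower bound on the eigenvalues of the target matrix. With it, we match the entropy bound for Poincaré distance on every set.
3. On a hyperbolic ball of radius $R$, we show that the Mercer truncation behind the original theorem needs dimension exponential in $R$, while the optimal dimension is nearly cubic.

Section 2 fixes the models, and Section 3 reviews earlier work. Section 4 states the theorems, Section 5 applies them, and Section 6 concludes. Appendix A treats further CPD kernels. The remaining proofs are in Supplement B.

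## 2 Background: similarity models and their errors

Let $\mathcal Y$ be a compact subset of a Euclidean space. A *kernel* is a symmetric continuous function $g:\mathcal Y^2\to\mathbb R$. It is *positive definite* (PD) if $\sum_{i,j}c_ic_jg(y_i,y_j)\ge0$ for all points $y_i$ and real numbers $c_i$. It is *CPD* if this holds whenever $\sum_ic_i=0$.

On the open unit ball $B^m\subset\mathbb R^m$, the Poincaré distance is

$$d(y,y')=\cosh^{-1}\Big(1+\frac{2\|y-y'\|^2}{(1-\|y\|^2)(1-\|y'\|^2)}\Big),$$

and $-d$ is CPD (Faraut and Harzallah, 1974).

We compare two models, with $f,\tilde f:\mathcal Y\to\mathbb R^K$ and $u,\tilde u:\mathcal Y\to\mathbb R$ arbitrary:

$$\text{SIPS:}\quad h(y,y')=\langle f(y),f(y')\rangle+u(y)+u(y'),$$

$$\text{bilinear:}\quad h(y,y')=\langle f(y),\tilde f(y')\rangle+u(y)+\tilde u(y').$$

The bilinear model contains SIPS, MIPS of total dimension $K$, and the weighted inner product of Kim et al. (2019).

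**Definition 2.1.** $E_K$ and $E_K^{\rm bil}$ are the infima of $\sup_{y,y'\in\mathcal Y}|g(y,y')-h(y,y')|$ over SIPS models and bilinear models of dimension $K$, respectively.

Clearly $E_K^{\rm bil}\le E_K$.

**Lemma 2.1.** $E_K$ is the supremum of the same quantity over finite subsets of $\mathcal Y$. It is unchanged if $f$ and $u$ are required to be continuous.

The proof is in Supplement B.1. Suppose that data vectors are mapped onto $\mathcal Y$ by a continuous $f_*:[-M,M]^p\to\mathcal Y$. By Lemma 2.1 and the universal approximation theorem, $E_K$ is the infimal error of neural SIPS models with $K$ outputs for the similarity $g(f_*(x),f_*(x'))$. We therefore need not mention networks again.

Throughout, $c,C>0$ denote absolute constants, which may change between occurrences.

## 3 Previous study: spectral and random features

Theorem 4.1 of Okuno and Shimodaira (2018) gives $E_K\to0$ for CPD kernels. Its proof subtracts biases to obtain a PD kernel and then truncates the Mercer expansion. Okuno et al. (2019) give rates for this construction when the kernel is $C^1$ and has uniformly bounded eigenfunctions. Poincaré distance is not differentiable on the diagonal. Modell (2024) gives entrywise bounds for spectral truncation under hypotheses on the spectrum.

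Random projection is the other standard construction. A PD matrix of order $n$ with diagonal at most $\Delta$ has a rank-$K$ approximation with entrywise error $O(\Delta\sqrt{\log n/K})$. See Srebro and Shraibman (2005), Alon et al. (2013), Udell and Townsend (2019) and Budzinskiy (2024). This bound does not reflect how the points cluster at different scales. Treating a coarse part exactly and the remainder at random is a classical refinement in approximation theory (Kashin, 1977; Makovoz, 1996), and we use it too.

The closest lower bound is the following.

**Theorem 3.1 (Alon, 2009).** Let $1/(2\sqrt n)\le\varepsilon<1/4$. An $n\times n$ matrix whose entries are within $\varepsilon$ of those of the identity has rank at least $c\log n/(\varepsilon^2\log(1/\varepsilon))$.

Milo (2026) extends this to perturbed triangular matrices with bounded entries. Both results need many small entries, which a general distance matrix does not have. We know of no earlier matching bounds for the distance matrix of an arbitrary subset of hyperbolic or Euclidean space.

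## 4 Dimension of SIPS

We first show that spectral truncation can be far from optimal. We then define the quantity that governs the error and state the upper and lower bounds.

### 4.1 Limitation of Mercer truncation

If $h$ is obtained by truncating the Mercer expansion, then $g-h$ is CPD. This property alone forces a large dimension.

**Proposition 4.1.** Let $\mathcal Y\subset B^m$, $m\ge2$, be the hyperbolic ball of radius $R\ge32$ about the origin, and let $2(K+1)\le e^{R/2}$. If $h$ is a SIPS model of dimension $K$ and $-d-h$ is CPD, then $\sup|-d-h|\ge R/32$.

The proof is in Supplement B.6.

### 4.2 Packing numbers of a CPD kernel

For a CPD kernel $g$, put

$$d_g(y,y')=\tfrac12g(y,y)+\tfrac12g(y',y')-g(y,y').$$

For $g=-d$ this is $d$ itself.

**Definition 4.1.** For $r>0$, let $N(r)$ be the largest size of a subset of $\mathcal Y$ with $d_g>r$ between distinct points. Define

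$$r_K=\sup\{r>0:N(r)>K\},\qquad \omega_K(r)=\min\Big\{1,\sqrt{\tfrac{\log N(r)}K}\Big\},\qquad \Psi_K=\sup_{0<r<r_K}r\,\omega_K(r),$$

where an empty supremum is $0$.

We have $N(r)>K$ for $r<r_K$. If $r_K>0$, then $N(r_K)\le K$, because the separation is strict.

### 4.3 Representation theorems

**Theorem 4.1 (Upper bound for SIPS).** For every CPD kernel and every $K\ge2$,

$$E_{2K}\le C\int_0^{r_K}\omega_K(r)\,\mathrm dr\le C'(\log K)\,\Psi_K,$$

where $C'$ is also absolute.

The construction spends $K$ coordinates on a coarse net and compresses the remainder by a Gaussian matrix. It then corrects the features one scale at a time, so that fine details do not disturb inner products with long coarse vectors. Each correction uses the minimax argument from terminal embeddings (Mahabadi et al., 2018; Narayanan and Nelson, 2019). The proof is in Supplement B.2.

**Theorem 4.2 (Lower bound for all bilinear models).** Let $g=-d$ on a compact set $\mathcal Y\subset B^m$, and let $K\ge2$. For every $0<r<r_{4K}$,

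$$E_K^{\rm bil}\ge c\,(\log K)^{-3/2}\,r\,\omega_K(r).$$

If $r\ge10\log(6K)$, the exponent $3/2$ can be replaced by $1/2$.

The proof is in Supplement B.5. Since $\omega_K\ge\omega_{4K}$, the two theorems answer our question.

**Corollary 4.1.** For $g=-d$ on any compact $\mathcal Y\subset B^m$, and any $K\ge2$,

$$\frac{c\,\Psi_{4K}}{(\log K)^{3/2}}\le E_K^{\rm bil}\le E_K,\qquad E_{2K}\le C(\log K)\,\Psi_K .$$

In particular, $E_{8K}\le C(\log K)^{5/2}E_K^{\rm bil}$.

### 4.4 Matrices that dominate the identity

The main tool for Theorem 4.2 replaces the entrywise hypothesis of Theorem 3.1 by a spectral one.

**Theorem 4.3.** Let $A$ be a symmetric $n\times n$ matrix and let $a>0$. Suppose that $x^\top Ax\ge a\|x\|^2$ for all $x\perp\mathbf 1$. Let $K,D\ge1$ be integers with $n\ge2\binom{K+D}D$. Then every matrix of the form $H_{ij}=\langle f_i,\tilde f_j\rangle+u_i+\tilde u_j$, with $f_i,\tilde f_j\in\mathbb R^K$, satisfies

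$$\max_{i,j}|A_{ij}-H_{ij}|\ge\frac a3\sqrt{\frac D{K+D}} .$$

Thus Alon's bound survives the addition of an arbitrary CPD matrix to the identity, however large its entries are. Alon takes entrywise powers of the approximating matrix. We instead use polynomials in the features to build a positive semidefinite matrix that is orthogonal to $H$ and has large trace relative to the sum of its absolute entries. The proof is in Supplement B.3.

## 5 Examples

**Example 5.1 (Hyperbolic balls).** Let $\mathcal Y$ be a ball of radius $R\ge1$ in $B^m$, $m\ge2$. For $mR\le K<e^{mR/4}/4$,

$$\frac c{(\log K)^{3/2}}\sqrt{\frac{mR^3}K}\le E_K^{\rm bil}\le E_K\le C\sqrt{\frac{mR^3}K}.$$

To see this, recall that a ball of radius $t$ has volume proportional to $V(t)=\int_0^t\sinh^{m-1}s\,\mathrm ds$. The inequalities $s\le\sinh s\le se^s$ give

$$N(r)\le V(2R)/V(r/2)\le e^{2mR}(4R/r)^m\qquad(r\le2R),$$

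and Theorem 4.1 yields the upper bound. The inequality $\sinh(s+R/2)\ge e^{R/2}\sinh s$ gives

$$N(R/2)\ge V(R)/V(R/2)\ge e^{mR/4},$$

and Theorem 4.2 with $r=R/2$ yields the lower bound.

Now fix $m$ and $\varepsilon$, and let $R$ be large, so that the second part of Theorem 4.2 applies. The least dimension that achieves error $\varepsilon$ then lies between $c\,mR^3/(\varepsilon^2\log R)$ and $C\,mR^3/\varepsilon^2$. By Proposition 4.1, Mercer truncation needs dimension at least $e^{R/2}/2-1$.

For a set as regular as a ball, a lower bound of this order can also be obtained from Theorem 3.1 by taking differences along rays. Theorem 4.2 needs no such structure.

**Example 5.2 (Sets of finite box dimension).** Suppose that $\mathcal Y\subset B^m$ has $N(r)\asymp r^{-q}$ as $r\to0$, with $q>0$. Then $\Psi_K\asymp K^{-1/q}\sqrt{\log K/K}$. Hence $E_K$ and $E_K^{\rm bil}$ are both $K^{-1/2-1/q}$ up to logarithms, whether or not $\mathcal Y$ is a manifold.

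**Example 5.3 (Trees).** Corollary 4.1 holds for the path metric on any finite subset of a weighted tree. Indeed, after rescaling, such a metric embeds into $B^2$ with distortion arbitrarily close to $1$ (Sarkar, 2011). The first bound of Theorem 4.2 is homogeneous in the metric, and strict separation is stable under small perturbations, so that bound passes to the limit.

## 6 Conclusion

Packing numbers determine how well SIPS of a given dimension can reproduce Poincaré distance on any set, and no bilinear model does much better. We do not know whether the logarithmic gaps in Corollary 4.1 can be closed. The results concern the output dimension and the uniform approximation of similarity values. They do not bound the number of hidden units, and merely ranking links may need fewer dimensions.

## Appendix A. Further extension beyond hyperbolic space

Theorem 4.1 is nearly sharp for every fractional power of a CPD kernel.

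**Theorem A.1.** Let $\rho\ge0$ be a kernel with zero diagonal such that $-\rho$ is CPD, and let $0<\alpha<1$. For $g=-\rho^\alpha$ and $K\ge2$,

$$E_K^{\rm bil}\ge c_\alpha(\log K)^{-\alpha-1/2}\,\Psi_{4K},$$

where $c_\alpha>0$ depends only on $\alpha$.

The proof is in Supplement B.7. Taking $\rho=\|y-y'\|^2$ covers $-\|y-y'\|^\beta$ for $0<\beta<2$, on every compact Euclidean set of any dimension. The restriction $\alpha<1$ is needed, since SIPS represents the negative squared distance on $\mathbb R^m$ exactly with $K=m$.

## Supplement B. Proofs

We write $L=\log(6K)$, which is comparable to $\log K$ for $K\ge2$. For matrices, $\langle X,Y\rangle=\sum_{i,j}X_{ij}Y_{ij}$.

### B.1 Proof of Lemma 2.1

Fix $\eta>0$. By uniform continuity, there are a finite set $Z\subset\mathcal Y$ and a continuous partition of unity $(\chi_z)_{z\in Z}$ such that $|g(y,y')-g(z,z')|\le\eta$ whenever $\chi_z(y)\chi_{z'}(y')>0$.

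Given a SIPS model $h$ on $Z$, use the features $\sum_z\chi_z(y)f(z)$ and the bias $\sum_z\chi_z(y)u(z)$. The resulting continuous model equals $\sum_{z,z'}\chi_z(y)\chi_{z'}(y')h(z,z')$. Its error on $\mathcal Y$ exceeds that of $h$ on $Z$ by at most $\eta$. Conversely, restriction to a subset cannot increase the error. ∎

### B.2 Proof of Theorem 4.1

We use two tools. The first is the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1). If $\Pi$ has $K$ rows and independent $N(0,1/K)$ entries, $\gamma$ is a standard Gaussian vector, and $B$ is bounded, then

$$\mathbb E\sup_{z\in B}\big|\|\Pi z\|-\|z\|\big|\le CK^{-1/2}\,\mathbb E\sup_{z\in B}|\langle\gamma,z\rangle|.\tag{1}$$

The second is the following lemma.

**Lemma B.1.** Let $x_t\in\mathbb R^K$ and $\beta_t\in\mathbb R$ be indexed by a finite set, and let $\alpha,\tau\ge0$. Suppose that $\sum_t\lambda_t\beta_t\le\alpha\|\sum_t\lambda_tx_t\|+\tau$ whenever $\|\lambda\|_1\le1$. Then some $\delta$ with $\|\delta\|\le\alpha$ satisfies $|\langle\delta,x_t\rangle-\beta_t|\le\tau$ for all $t$.

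*Proof.* By the minimax theorem,

$$\min_{\|\delta\|\le\alpha}\max_{\|\lambda\|_1\le1}\sum_t\lambda_t(\beta_t-\langle\delta,x_t\rangle)=\max_{\|\lambda\|_1\le1}\Big(\sum_t\lambda_t\beta_t-\alpha\Big\|\sum_t\lambda_tx_t\Big\|\Big)\le\tau.\qquad∎$$

**Step 1: nets.** The integral in the theorem can only decrease on passing to a subset. By Lemma 2.1, we may therefore take $\mathcal Y$ finite.

Fix $y_0\in\mathcal Y$. The kernel $g(y,y')-g(y,y_0)-g(y_0,y')+g(y_0,y_0)$ is PD (Berg et al., 1984, Chapter 3, Lemma 2.1). Hence there are a function $u$ and a map $\Phi$ into a Euclidean space with

$$g(y,y')=2\langle\Phi(y),\Phi(y')\rangle+u(y)+u(y'),\qquad\|\Phi(y)-\Phi(y')\|^2=d_g(y,y').$$

If $r_K=0$, then $\Phi$ takes at most $K$ values and $E_K=0$. So assume $r_K>0$, and put $a_j=2^{-j}\sqrt{r_K}$.

Choose nested sets $\mathcal Y_0\subset\mathcal Y_1\subset\cdots$, where $\mathcal Y_j$ is maximal subject to $d_g>a_j^2$ between distinct points. Then $|\mathcal Y_0|\le K$ and $|\mathcal Y_j|\le N(a_j^2)$. Let $P$ be the orthogonal projection onto the span of $\Phi(\mathcal Y_0)$, and let $\varphi=(I-P)\Phi$.

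It suffices to find $F:\varphi(\mathcal Y)\to\mathbb R^K$ that preserves inner products up to $C\int_0^{r_K}\omega_K$. We then take $f=\sqrt2\,(P\Phi,F\circ\varphi)$.

Let $T_j=\varphi(\mathcal Y_j)$ and $B_j=\operatorname{conv}(T_j\cup-T_j)$, so that $T_0=\{0\}$. For $j\ge1$, give each $v\in T_j$ a parent $v^-\in T_{j-1}$ with $\|v-v^-\|\le2a_j$.

**Step 2: choice of $\Pi$.** Put $\xi_j=\sup_{z\in B_j}\big|\|\Pi z\|-\|z\|\big|$. Each point of $T_j$ is a sum of one increment $v-v^-$ from each level $i\le j$, and level $i$ has at most $N(a_i^2)$ increments. By (1) and the bound on the expected maximum of Gaussian variables,

$$\mathbb E\,\xi_j\le C\sum_{i=1}^ja_i\sqrt{\log N(a_i^2)/K}.$$

Hence $\mathbb E\min\{a_j,\xi_j\}\le C\sum_{i=1}^ja_i\,\omega_K(a_i^2)$. Indeed, if some $\omega_K(a_i^2)$ equals $1$, then this sum is already at least $a_j$.

Summing over $j$ and using that $\omega_K$ is nonincreasing, we can fix $\Pi$ with

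$$S:=\sum_{j\ge1}a_j\min\{a_j,\xi_j\}\le C\sum_{i\ge1}a_i^2\,\omega_K(a_i^2)\le C\int_0^{r_K}\omega_K.\tag{2}$$

The sequence $\xi_j$ is nondecreasing, and $\xi_0=0$. Let $J$ be the last index with $\xi_J\le a_J$. Then $a_J^2=4a_{J+1}^2\le4S$. If there is no last index, take $J$ so large that $a_J^2\le\int_0^{r_K}\omega_K$.

For $1\le j\le J$ and $z,w\in2B_j$ with $\|z\|\le2a_j$, we claim that

$$|\langle\Pi z,\Pi w\rangle-\langle z,w\rangle|\le20\,\xi_j\,(a_j+\|w\|).\tag{3}$$

Put $\theta=a_j/(a_j+\|w\|)$. The vectors $z\pm\theta w$ lie in $4B_j$ and have norm at most $3a_j$. So $\Pi$ changes their squared norms by at most $4\xi_j(6a_j+4\xi_j)\le40a_j\xi_j$. Polarization gives (3).

**Step 3: corrections.** Let $b_j=20\sum_{i\le j}\xi_i$. For $j\le J$ we construct $F_j:T_j\to\mathbb R^K$ with $\|F_j(v)-\Pi v\|\le b_j$, starting from $F_0(0)=0$. Let $e_j$ be the largest error of $F_j$ on inner products.

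Suppose that $F_{j-1}$ is given. Take $v\in T_j$ and put $z=v-v^-$, so that $\|\Pi z\|\le4a_j$. For $\|\lambda\|_1\le1$, put

$$w=\sum_{t\in T_{j-1}}\lambda_tt,\qquad\bar w=\sum_{t\in T_{j-1}}\lambda_tF_{j-1}(t).$$

Then $\|\bar w-\Pi w\|\le b_{j-1}$ and $\|w\|\le\|\bar w\|+b_{j-1}+\xi_j$. By (3) and $\xi_j\le a_j$,

$$|\langle z,w\rangle-\langle\Pi z,\bar w\rangle|\le20\xi_j(a_j+\|w\|)+4a_jb_{j-1}\le20\xi_j\|\bar w\|+24a_jb_j .$$

Lemma B.1 gives $\delta_v$ with $\|\delta_v\|\le20\xi_j$ and

$$|\langle\Pi z+\delta_v,F_{j-1}(t)\rangle-\langle z,t\rangle|\le24a_jb_j\qquad(t\in T_{j-1}).$$

Set $F_j(v)=F_{j-1}(v^-)+\Pi z+\delta_v$. This is within $b_j$ of $\Pi v$. For two increments $z,z'$ of level $j$, (3) gives

$$|\langle\Pi z+\delta_v,\Pi z'+\delta_{v'}\rangle-\langle z,z'\rangle|\le(60+160+400)\,a_j\xi_j\le31a_jb_j .$$

Expanding $\langle F_j(v),F_j(v')\rangle$ into four terms yields $e_j\le e_{j-1}+79a_jb_j$.

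**Step 4: the last level.** For $v\in\varphi(\mathcal Y)$, choose $v^-\in T_J$ such that $z=v-v^-$ has norm at most $a_J$. With $w,\bar w$ formed from $T_J$ and $F_J$, we have $|\langle z,w\rangle|\le a_J\|\bar w\|+2a_Jb_J$.

Lemma B.1 gives $\delta_v$ with $\|\delta_v\|\le a_J$ and $|\langle\delta_v,F_J(t)\rangle-\langle z,t\rangle|\le2a_Jb_J$ for $t\in T_J$. The map $F(v)=F_J(v^-)+\delta_v$ therefore has error at most $e_J+4a_Jb_J+2a_J^2$. Since $\sum_{j\le J}a_jb_j\le40S$, the first inequality of the theorem follows from (2).

For the second, note that $r_K/\sqrt K\le\Psi_K\le r_K$, and that $\omega_K(r)\le\min\{1,\Psi_K/r\}$ for $r<r_K$. So the integral is at most $\Psi_K(1+\frac12\log K)$. ∎

### B.3 Proof of Theorem 4.3

We use the following result of Forster (2002, Theorem 4.1). If $n\ge\nu$ and every $\nu$ of the vectors $x_1,\dots,x_n\in\mathbb R^\nu$ are linearly independent, then some invertible $S$ satisfies

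$$\sum_i\frac{(Sx_i)(Sx_i)^\top}{\|Sx_i\|^2}=\frac n\nu I .$$

Put $\nu=\binom{K+D}D$ and $\nu'=\binom{K+D-1}{D-1}$. Let $x_i\in\mathbb R^\nu$ list the monomials of degree at most $D$ evaluated at $f_i$. Each $\nu\times\nu$ minor of these vectors is a nonzero polynomial in $f_1,\dots,f_n$. After an arbitrarily small perturbation of the $f_i$, Forster's theorem therefore applies. By continuity, it suffices to treat this case.

Put $w_i=1/\|Sx_i\|$ and

$$V_k=\{(w_iq(f_i))_{i=1}^n:\ q\text{ a polynomial of degree at most }k\}.$$

Let $P$ and $Q$ be the orthogonal projections onto $V_{D-1}$ and $V_D$. Their ranks are $\nu'$ and $\nu$. The matrix with rows $\sqrt{\nu/n}\,w_i(Sx_i)^\top$ has orthonormal columns spanning $V_D$. Hence $Q_{ii}=\nu/n\le1/2$.

Let $W=P\circ(I-Q)$ be the entrywise product. For $x\in\mathbb R^n$,

$$x^\top Wx=\|(I-Q)\operatorname{diag}(x)P\|_F^2 .$$

Thus $W$ is positive semidefinite. If $x_i$ is an affine function of $f_i$, then $\operatorname{diag}(x)$ maps $V_{D-1}$ into $V_D$, so $Wx=0$. In particular, $W$ annihilates $\mathbf 1$ and each coordinate of the features $f_i$. It follows that

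$$\langle W,H\rangle=0,\qquad\langle W,A\rangle\ge a\operatorname{tr}W .$$

Moreover $\operatorname{tr}W=\nu'(1-\nu/n)\ge\nu'/2$, and

$$\sum_{i\ne j}|W_{ij}|\le\|P\|_F\|Q\|_F=\sqrt{\nu\nu'}.$$

Therefore

$$\max_{i,j}|A_{ij}-H_{ij}|\ge\frac{a\operatorname{tr}W}{\operatorname{tr}W+\sqrt{\nu\nu'}}\ge\frac a{1+2\sqrt{\nu/\nu'}}\ge\frac a3\sqrt{\frac{\nu'}\nu}.$$

Finally, $\nu'/\nu=D/(K+D)$. ∎

We apply the theorem in the following form.

**Lemma B.2.** Let $K\ge2$ and $n\ge2(K+1)$. Suppose that $g-\Gamma$ is CPD, and that $y_1,\dots,y_n\in\mathcal Y$ satisfy $\Gamma(y_i,y_i)\ge a>0$ and $|\Gamma(y_i,y_j)|\le a/(6K)$ for $i\ne j$. Then

$$E_K^{\rm bil}\ge c\,aL^{-1/2}\min\{1,\sqrt{\log n/K}\}.$$

*Proof.* Let $A$ be the matrix of $g-\Gamma$ on these points, plus the diagonal of $\Gamma$. It satisfies the hypothesis of Theorem 4.3, and its entries are within $a/(6K)$ of those of $g$.

Take $D=\lfloor\log(n/2)/\log(K+1)\rfloor\ge1$. Then $\binom{K+D}D\le(K+1)^D\le n/2$ and $D\ge\log n/(4L)$. Since $\sqrt{D/(K+D)}\ge1/K$,

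$$E_K^{\rm bil}\ge\frac a3\sqrt{\frac D{K+D}}-\frac a{6K}\ge\frac a6\sqrt{\frac D{K+D}} .$$

Now use $D/(K+D)\ge\frac12\min\{1,D/K\}$. ∎

### B.4 A decomposition of Poincaré distance

We will take $\Gamma$ to be a tail of a series of PD kernels. Splitting off a localized PD part is familiar from eigenvalue bounds for Euclidean distance matrices (Narcowich and Ward, 1991; Ball, 1992).

Put $t_y=d(0,y)$ and $p_y=2y/(1+\|y\|^2)$, so that $\|p_y\|=\tanh t_y$. The hyperbolic law of cosines reads

$$\cosh d(y,y')=\cosh t_y\cosh t_{y'}\,(1-\langle p_y,p_{y'}\rangle).\tag{4}$$

For $x\ge1$ we have the classical expansion

$$\cosh^{-1}x=\log(2x)-\sum_{k\ge1}\beta_kx^{-2k},\qquad\beta_k=\frac1{2k\,4^k}\binom{2k}k\ge\frac1{4k^{3/2}} .$$

With $u(y)=-\log\cosh t_y-\frac12\log2$, these identities give

$$-d(y,y')=u(y)+u(y')+\sum_{j\ge1}\frac{\langle p_y,p_{y'}\rangle^j}j+\sum_{k\ge1}\beta_k\operatorname{sech}^{2k}d(y,y').\tag{5}$$

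By (4) and the geometric series, $\operatorname{sech}d$ is PD. So every term of both series is PD. Consequently, $-d-\Gamma$ is CPD whenever $\Gamma$ is a tail of either series.

**Lemma B.3.** Let $\ell\ge16$ and $t\ge\ell/2$. There is a tail $\Gamma$ of the first series in (5) such that:

1. $\Gamma(y,y)\ge\ell/4$ if $t_y\ge t-\ell/16$;
2. $|\Gamma(y,y')|\le4e^{-\ell/2}$ if $t_y,t_{y'}\le t$ and $d(y,y')\ge\ell$.

*Proof.* Start the tail at $J=\lceil e^{-\ell/2}\cosh^2t\rceil$. The number being rounded exceeds $1$, so $J\le2e^{-\ell/2}\cosh^2t$.

On the diagonal, the full series equals $2\log\cosh t_y$, and the omitted terms sum to at most $1+\log J$. As $\log\cosh$ is increasing and $1$-Lipschitz on $[0,\infty)$,

$$\Gamma(y,y)\ge\ell/2-\ell/8-1-\log2\ge\ell/4 .$$

For the second claim, Abel summation gives $|\sum_{j\ge J}x^j/j|\le2/(J(1-x))$ for $|x|<1$. By (4), $1-\langle p_y,p_{y'}\rangle\ge e^\ell/(2\cosh^2t)$. Combining these bounds proves the claim. ∎

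### B.5 Proof of Theorem 4.2

We first treat a small number of widely separated points.

**Lemma B.4.** If $\mathcal Y$ contains $4K+1$ points at mutual distances greater than $r\ge10L$, then $E_K^{\rm bil}\ge c\,r/\sqrt K$.

*Proof.* Put $n=4K$, and label the points $y_0,\dots,y_n$ in nondecreasing order of $t_y$. For $i\ge1$, let $y_{\pi(i)}$ be a nearest point to $y_i$ among $y_0,\dots,y_{i-1}$, at distance $\ell_i$. Then $\ell_i>r\ge16$ and $t_{y_i}\ge\ell_i/2$.

Let $\Theta$ be the orthogonal direct sum of feature maps for all terms of the two series in (5). Then $\|\Theta(y)-\Theta(y')\|^2=2d(y,y')$, so

$$v_i=\frac{\Theta(y_i)-\Theta(y_{\pi(i)})}{\sqrt{2\ell_i}}\qquad(1\le i\le n)$$

are unit vectors. Let $G$ be their Gram matrix. We show that half of its eigenvalues are bounded below.

Apply Lemma B.3 with $\ell=\ell_i$ and $t=t_{y_i}$. Let $z_i$ be the normalized projection of $\Theta(y_i)$ onto the summands belonging to that tail. Then $\langle z_i,\Theta(y_i)\rangle\ge\sqrt{\ell_i}/2$, and $|\langle z_i,\Theta(y_j)\rangle|\le2e^{-\ell_i/2}$ for $j<i$. Hence

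$$\langle z_i,v_i\rangle\ge\tfrac13,\qquad|\langle z_i,v_j\rangle|\le e^{-r/2}\quad(1\le j<i).$$

Put $\kappa=1/2000$, and let $\mathbf e_j$ be the standard basis of $\mathbb R^n$. The vectors $\hat v_j=(v_j,\sqrt\kappa\,\mathbf e_j)$ have Gram matrix $G+\kappa I$. Consider

$$\Big(z_i,\ -\kappa^{-1/2}\sum_{j<i}\langle z_i,v_j\rangle\mathbf e_j\Big).$$

This vector is orthogonal to $\hat v_j$ for $j<i$, and its inner product with $\hat v_i$ is at least $1/3$. Its squared norm is at most $1+ne^{-r}/\kappa\le2$. So $\hat v_i$ has squared distance at least $1/18$ from the span of its predecessors, and

$$\det(G+\kappa I)\ge18^{-n}.$$

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $G+\kappa I$. They sum to $n(1+\kappa)$, so the largest $n/2$ have product at most $3^{n/2}$. Thus $18^{-n}\le(3\lambda_{n/2})^{n/2}$, which gives $\lambda_{n/2}\ge1/972\ge2\kappa$. Therefore $G$ has at least $2K$ eigenvalues that are at least $\kappa$.

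For a bilinear model $h$ with error $\varepsilon$, define

$$H_{ij}=\frac{h(y_i,y_j)-h(y_i,y_{\pi(j)})-h(y_{\pi(i)},y_j)+h(y_{\pi(i)},y_{\pi(j)})}{2\sqrt{\ell_i\ell_j}} .$$

The biases cancel, so $\operatorname{rank}H\le K$. The same formula applied to $-d$ gives $G$, so $|G_{ij}-H_{ij}|\le2\varepsilon/r$. By the Eckart–Young theorem,

$$K\kappa^2\le\|G-H\|_F^2\le(4K)^2(2\varepsilon/r)^2 .$$

Hence $\varepsilon\ge\kappa r/(8\sqrt K)$. ∎

To prove the theorem, fix $r<r_{4K}$ and $n=N(r)>4K$ points at mutual distances greater than $r$. There are three cases.

**Case 1: $r<10L$.** Put $s=\min\{r,r^2\}$ and $J=\lceil2L/s\rceil$, so that $J\le12L/s$. Let $\Gamma$ be the tail $k\ge J$ of the second series in (5). Its diagonal is the constant

$$a=\sum_{k\ge J}\beta_k\ge\frac1{2\sqrt J}\ge\frac r{22L}.$$

Since $\log\cosh r\ge s/3$, its off-diagonal values on our points are at most $a\operatorname{sech}^{2J}r\le a/(6K)$. Lemma B.2 gives $E_K^{\rm bil}\ge cL^{-3/2}r\,\omega_K(r)$.

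**Case 2: $r\ge10L$ and $n\le(6K)^8$.** Here $\omega_K(r)\le\sqrt{8L/K}$. Lemma B.4 gives $E_K^{\rm bil}\ge cL^{-1/2}r\,\omega_K(r)$.

**Case 3: $r\ge10L$ and $n>(6K)^8$.** Divide the points into the shells $(k-1)r/16<t_y\le kr/16$, for $k=0,1,\dots$.

Suppose that one shell contains at least $\sqrt n$ points. Its outer radius $t$ is at least $r/2$, by the triangle inequality. Apply Lemma B.3 with this $t$ and $\ell=r$. The hypotheses of Lemma B.2 then hold on the points of this shell with $a=r/4$. We obtain $E_K^{\rm bil}\ge cL^{-1/2}r\,\omega_K(r)$.

Otherwise more than $\sqrt n$ shells are nonempty. List them in order, put $q=\lfloor\sqrt n/(4K)\rfloor$, and take one point from every $q$-th listed shell, starting with the first. This gives at least $4K+1$ points. Their radii, and hence their mutual distances, are separated by more than

$$(q-1)\frac r{16}\ge(n^{3/8}-2)\frac r{16}\ge r\sqrt{\log n},$$

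where we used $4K<n^{1/8}$ and $n>12^8$. Lemma B.4 at the scale $r\sqrt{\log n}$ gives $E_K^{\rm bil}\ge c\,r\sqrt{\log n/K}\ge c\,r\,\omega_K(r)$. ∎

### B.6 Proof of Proposition 4.1

Place $n=2(K+1)$ equally spaced points on a circle of radius $R$ about the origin. Their mutual distances satisfy

$$\sinh(d/2)\ge\sinh R\,\sin(\pi/n)\ge\sinh(R/2),$$

so they are at least $R$. Apply Lemma B.3 with $\ell=t=R$. By Gershgorin's theorem, the matrix of $\Gamma$ on these points has least eigenvalue at least $R/4-4\ge R/8$.

Let $\Delta$ be the matrix of $-d-h$, and let $Z=I-\mathbf 1\mathbf 1^\top/n$. Let $W$ be the orthogonal projection onto the vectors orthogonal to $\mathbf 1$ and to the $K$ coordinates of $f$. Its rank is at least $n/2$.

Since $W$ is orthogonal to the matrix of $h$ and $-d-\Gamma$ is CPD, we have $\langle W,\Delta\rangle\ge nR/16$. Since $\Delta$ is CPD and $Z-W$ is a projection annihilating $\mathbf 1$,

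$$\frac{nR}{16}\le\langle W,\Delta\rangle\le\langle Z,\Delta\rangle\le2n\max_{i,j}|\Delta_{ij}| .\qquad∎$$

### B.7 Proof of Theorem A.1

By Schoenberg's theorem, $e^{-s\rho}$ is PD for every $s>0$ (Berg et al., 1984, Chapter 3, Theorem 2.2). For a constant $\gamma_\alpha>0$,

$$-\rho^\alpha=\gamma_\alpha\int_0^\infty(e^{-s\rho}-1)\,s^{-1-\alpha}\,\mathrm ds .$$

Fix $r<r_{4K}$, put $s_0=Lr^{-1/\alpha}$, and define

$$\Gamma=\gamma_\alpha\int_{s_0}^\infty e^{-s\rho}s^{-1-\alpha}\,\mathrm ds .$$

Then $g-\Gamma$ is CPD, and the diagonal of $\Gamma$ equals $a=(\gamma_\alpha/\alpha)\,rL^{-\alpha}$. Whenever $d_g=\rho^\alpha>r$, we have $0\le\Gamma\le ae^{-L}=a/(6K)$. Apply Lemma B.2 with $n=N(r)$ and take the supremum over $r$. ∎
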